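\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Slowest Convergence for M/G/1 Models]{Slowest Convergence to Stationarity for M/G/1 Models with Admission Controls via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which service time distribution makes a restricted M/G/1 queue with given arrival rate $\lambda$ approach equilibrium most slowly. In Model 1 the workload is truncated at level 1. For every $\lambda$ we prove that there is exactly one slowest distribution, that it is a point mass, and we determine it. No dependence among the service times can lower the rate at which the initial state is forgotten, as long as they are independent of the arrivals. In Model 2 customers who would wait longer than 1 are rejected. If $b\ge K(1+1/\lambda)$, where $K$ is an absolute constant, the point mass at $b$ is the unique slowest distribution on $(0,b]$. For fixed $\lambda$ its rate has order $b^{-3}$, which refutes a previously stated bound. The proof for Model 1 rests on the Brunn--Minkowski inequality.
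\end{abstract}

\maketitle

\section{Introduction}
This paper treats an extremal problem for the workload $V_t$ of two $M/G/1$ queues with restricted admission. Customers arrive at the points $T_1<T_2<\dots$ of a Poisson process $N_t$ of rate $\lambda>0$. Unless stated otherwise, their service requirements $S_1,S_2,\dots$ are independent of the arrivals and are i.i.d.\ copies of a variable $S$ with distribution $G$ on $(0,\infty)$. Between arrivals the workload decreases at unit speed until it reaches $0$.

\medskip
{\bf Model 1: truncated service.} The state space is $[0,1]$, and
\[
V_{T_n}=\min(V_{T_n-}+S_n,1).
\]

{\bf Model 2: bounded waiting time.} Here
\[
V_{T_n}=V_{T_n-}+S_n\mathbf 1_{\{V_{T_n-}<1\}}.
\]
We assume that $G$ is concentrated on $(0,b]$ and take $[0,b+1]$ as state space.

\medskip
In both models a long enough interval without arrivals empties the system from every state. Hence there is a unique invariant distribution $\pi$, and
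\[
d(t)=\sup_x\|\PP_x(V_t\in\cdot)-\pi\|_{TV},\qquad
\bar d(t)=\sup_{x,y}\|\PP_x(V_t\in\cdot)-\PP_y(V_t\in\cdot)\|_{TV}
\]
decay exponentially. Since $d\le\bar d\le 2d$ and $\bar d$ is submultiplicative, Model $i$ has a \emph{rate of convergence}
\[
\gamma_i(\lambda,G)=-\lim_{t\to\infty}\frac{\log d(t)}t=-\lim_{t\to\infty}\frac{\log \bar d(t)}t\in(0,\infty].
\]

Kolb, Stadje and W\"ubker \cite{KSW} bounded these rates by coupling. They obtained $\gamma_1(\lambda,G)\ge|\log(1-e^{-\lambda})|$ for all $G$, and they used small constant service times to show that no positive bound is uniform in $\lambda$ as well. One may wonder whether constant service is only a convenient example or the true worst case. So we ask: \emph{for a given arrival rate, which $G$ minimizes $\gamma_i(\lambda,G)$?}

Convergence rates for stochastically ordered processes and for dams are studied in \cite{LMT,LS}, and explicit bounds for renewal processes in \cite{BCF}. Exact rates are known for Brownian motion with two reflecting barriers \cite{GW}. Bertoin \cite{Be} expressed the decay rate of a one-sided L\'evy process killed outside an interval as a zero of its scale function. For a recent transient analysis of finite-capacity queues see \cite{MRS}. We know of no earlier work that identifies a slowest service time distribution in either model. Extremal problems for queues have mostly concerned waiting times, for which determinism is typically the \emph{best} case \cite{Ro,Ha}.

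Our approach uses convexity. In Model 1 the probability that two coupled workloads have not met is controlled by volumes of polytopes, which we compare by the Brunn--Minkowski inequality and a cyclic symmetry. The idea of combining this inequality with a symmetry is Anderson's \cite{An}, and Brascamp and Lieb \cite{BL} obtained eigenvalue inequalities from the log-concavity of traces. Model 2 is not stochastically ordered, and its slowest mode oscillates. There we locate complex roots of a characteristic equation by means of the convex hull of a spiral. A related extremal property of constant delays in differential equations is proved in \cite{BC}.

Section 2 solves the problem for Model 1 and every $\lambda$. The unique minimizer is a point mass, and its rate is a lower bound even for arbitrarily dependent service times that are independent of the arrivals. The section ends with the cases of small and large $\lambda$. Section 3 solves the problem for Model 2 when $b\ge K(1+1/\lambda)$, with an absolute constant $K$ that we do not compute. The unique minimizer is then $\delta_b$. It follows that the bound for bounded service times in Section 3.3 of the arXiv version of \cite{KSW} is incorrect. Smaller values of $b$ remain open.

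\section{Analysis of Model 1}
\subsection{The slowest distribution}
For $0<a<1$ let $z(a)$ be the smallest positive zero of the polynomial
\[
P_a(z)=\sum_{0\le k<1/a}\frac{(-z)^k(1-ka)^k}{k!},
\]
which exists by Lemma \ref{l:r} below, and put
\[
g(a)=\lambda+\frac1a\log\frac{z(a)}{\lambda}.
\]

\begin{theorem}\label{t:1}
Let $\lambda>0$.
\begin{enumerate}
\item[(i)] We have $\gamma_1(\lambda,\delta_a)=g(a)$ for $0<a<1$. The function $g$ attains its minimum $\gamma^*$ at exactly one point $a_\lambda$.
\item[(ii)] Every distribution $G\ne\delta_{a_\lambda}$ on $(0,\infty)$ satisfies $\gamma_1(\lambda,G)>\gamma^*$.
\item[(iii)] There is a constant $C_\lambda$ such that
\[
\bar d(t)\le C_\lambda\,t^2e^{-\gamma^*t},\qquad t\ge1,
\]
for every sequence $(S_n)$ of positive random variables that is independent of the arrival process, whatever its joint distribution.
\end{enumerate}
\end{theorem}

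The formula in (i) is what the scale function formula of \cite{Be} gives for constant jumps; we include a direct proof. The main assertions are (ii) and (iii).

\subsection{A volume inequality}
For $\ba=(a_1,\dots,a_n)\in[0,\infty)^n$ write $|\ba|=\sum a_i$ and
\[
Q(\ba)=\{x\in\mathbb R^n:\ 0<x_i<1-a_i\ (i\le n),\quad x_{i+1}<x_i+a_i\ (i<n)\}.
\]
One should think of $x_i$ as the workload found by the $i$th customer on a path that touches neither boundary. Let $u(\ba)$ be the volume of $Q(\ba)$, with $u(\emptyset)=1$. Let $v(\ba)$ be the volume of the part of $Q(\ba)$ on which also $x_1<x_n+a_n$.

The function $u$ is continuous, is at most $1$, and vanishes if some $a_i\ge1$. Dropping one constraint gives
\begin{equation}\label{sub}
u(\ba,\ba')\le u(\ba)\,u(\ba').
\end{equation}
The Brunn--Minkowski inequality \cite{Ga} states that $\operatorname{vol}(A+B)^{1/n}\ge\operatorname{vol}(A)^{1/n}+\operatorname{vol}(B)^{1/n}$ for nonempty bounded convex sets in $\mathbb R^n$. Our constraints are jointly linear in $(x,\ba)$, so $u^{1/n}$ and $v^{1/n}$ are concave on the convex sets where they are positive.

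Write $u_n(a)=u(a,\dots,a)$, with $n$ entries. By \eqref{sub} we can define
\[
r(a)=\lim_{n\to\infty}u_n(a)^{1/n}=\inf_{n\ge1}u_n(a)^{1/n}.
\]

\begin{lemma}\label{l:r}
For $0<a<1$ the zero $z(a)$ exists and equals $1/r(a)$. Moreover, $g$ has exactly one minimizer $a_\lambda$, and with $\theta^*=\gamma^*-\lambda$,
\begin{equation}\label{tangent}
\lambda e^{\theta^*a}r(a)\le1\quad(a\ge0),\qquad\text{with equality only for }a=a_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The set of $x\in(0,1-a)^k$ with $x_{i+1}\ge x_i+a$ for all $i<k$ has volume $c_k=((1-ka)^+)^k/k!$. Expanding $\prod_i(1-\mathbf 1_{\{x_{i+1}\ge x_i+a\}})$ gives
\[
u_n(a)=\sum_j\ \sum_{k_1+\dots+k_j=n}\ \prod_{i=1}^j(-1)^{k_i-1}c_{k_i}\qquad(k_i\ge1).
\]
Hence $\sum_{n\ge0}u_n(a)z^n=1/P_a(z)$, an instance of the reciprocity in \cite{CSV}. The polynomial $P_a$ is not constant, so the radius of convergence $1/r(a)$ is finite. By Pringsheim's theorem it is the smallest positive zero of $P_a$.

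As a limit of concave functions, $r$ is concave, and hence continuous, on $(0,1)$. We have $r(a)\le u_1(a)=(1-a)^+$. Also $u_n(a)\to u_n(0)=1/n!$ as $a\to0$, so $r(0+)=r(0)=0$. Thus $g$ tends to $\infty$ at both ends of $(0,1)$ and attains its minimum. The inequality in \eqref{tangent} restates $g\ge\gamma^*$, with equality exactly at the minimizers.

Suppose that there are two minimizers. Between them the concave function $r$ lies below the convex function $e^{-\theta^*a}/\lambda$, and the two agree at the endpoints. Both are then affine there, so $\theta^*=0$ and $P_a(\lambda)=0$ for all $a$ in an interval. This is impossible: on $(\frac1{k+1},\frac1k)$ the function $a\mapsto P_a(\lambda)$ is a polynomial with leading coefficient $(k\lambda)^k/k!$.
\end{proof}

For real $\theta$ and $\ba$ of length $n$ define
\[
\Psi_\theta(\ba)=\lambda^ne^{\theta|\ba|}u(\ba).
\]
This weight also satisfies \eqref{sub}. Inequality \eqref{tangent} controls its growth along constant sequences. The key step is to pass to all sequences.

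\begin{lemma}\label{l:key}
There is a constant $C_0=C_0(\lambda)$ such that $\Psi_{\theta^*}(\ba)\le C_0$ for all $n\ge0$ and all $\ba\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
We may assume that all $a_i<1$. The function $v$ is invariant under cyclic shifts of $\ba$. The average of the $n$ shifts is the constant vector with entries $c=|\ba|/n$. By concavity,
\begin{equation}\label{cyc}
v(\ba)\le v(c,\dots,c).
\end{equation}
Let $A$ be the operator on $L^2(0,1)$ with kernel $\mathbf 1_{\{y<x+c<1\}}$, and let $\mu_j$ be its nonzero eigenvalues, counted with algebraic multiplicity. The kernel of $A^n$ is at most $u_{n-1}(c)$, so $|\mu_j|\le r(c)$. For a Hilbert--Schmidt operator, $\sum|\mu_j|^2\le\|A\|_{HS}^2$ and $\operatorname{tr}A^n=\sum\mu_j^n$ for $n\ge2$; see \cite{Si}. Here $\|A\|_{HS}\le1$, and so for $n\ge3$
\[
v(c,\dots,c)=\operatorname{tr}A^n\le r(c)^{n-2}.
\]
Together with \eqref{tangent} and \eqref{cyc} this yields
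\begin{equation}\label{closed}
\lambda^ne^{\theta^*|\ba|}v(\ba)\le\lambda^2e^{2|\theta^*|},\qquad n\ge3.
\end{equation}

It remains to bound $u$ by $v$. Let $n\ge4$. In $Q(\ba)$ replace $x_1$ by the variable $y=x_1+a_1$. Relax the conditions $a_1<y<1$ and $0<x_n<1-a_n$ to $y,x_n\in(0,1)$. Split the enlarged set according to whether $y<x_n$ or $y=x_n+s$ with $s\ge0$. This gives
\[
u(\ba)\le v(0,a_2,\dots,a_{n-1},0)+\int_0^1v(s,a_2,\dots,a_{n-1})\,ds .
\]
The vectors on the right have length $n$ or $n-1$, and their sums differ from $|\ba|$ by at most $2$. So \eqref{closed} proves the claim for $n\ge4$. For $n\le3$ it follows from $u\le1$.
\end{proof}

\subsection{The coupling and the proof of Theorem \ref{t:1}}
As in \cite{KSW}, we drive the workloads $V^x_t$ started at the different points $x$ by the same arrivals and service times. They are then ordered in $x$. Put
\[
X_t=\sum_{i\le N_t}S_i-t,\qquad R_t=\sup_{s\le t}X_s-\inf_{s\le t}X_s.
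\]
As long as $R_t<1$ we have $V^0_t=X_t-\inf_{s\le t}X_s$ and $V^1_t=1+X_t-\sup_{s\le t}X_s$. When the range reaches $1$, either $V^1$ has reached $0$ or $V^0$ has reached $1$, and all the workloads have merged. Thus $V^1_t-V^0_t=(1-R_t)^+$. Comparing means and using the coupling inequality, we get, for any service sequence,
\begin{equation}\label{coupling}
\EE(1-R_t)^+\le\bar d(t)\le\PP(R_t<1).
\end{equation}

\begin{lemma}\label{l:range}
Let $(S_n)$ be any positive sequence independent of the arrivals. For $\theta\in\mathbb R$ and $t\ge1$,
\begin{multline}\label{range}
e^{(\lambda+\theta)t}\,\PP(R_t<1,N_t=n)\\
\le\lambda e^{2|\theta|}\sum_{j=1}^n\EE\bigl[\Psi_\theta(S_1,\dots,S_{j-1})\,\Psi_\theta(S_{j+1},\dots,S_n)\bigr],
\end{multline}
and the left-hand side vanishes for $n\le t-1$.
\end{lemma}

\begin{proof}
Condition on $(S_n)$. The event requires $S_i<1$ for all $i\le n$ and $|S_1+\dots+S_n-t|<1$. Hence $n>t-1$, and
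\begin{equation}\label{tilt}
e^{\theta t}\le e^{2|\theta|}\exp\Bigl(\theta\sum_{i\le n,\,i\ne j}S_i\Bigr)\qquad\text{for every }j\le n.
\end{equation}
On $\{N_t=n\}$ the arrival times have constant density $\lambda^ne^{-\lambda t}$. So do the variables $y_i=X_{T_i-}$, which satisfy $y_{i+1}<y_i+S_i$. Suppose that $R_t<1$ and that $y_j$ is the smallest of them. Then $-1<y_j<0$ and, almost surely,
\[
(y_i-y_j)_{i<j}\in Q(S_1,\dots,S_{j-1}),\qquad(y_i-y_j)_{i>j}\in Q(S_{j+1},\dots,S_n).
\]
These conditions define a set of volume $u(S_1,\dots,S_{j-1})\,u(S_{j+1},\dots,S_n)$. Sum over $j$ and use \eqref{tilt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
(iii) Choose $c=c(\lambda)$ so large that $\PP(N_t>ct)\le e^{-\gamma^*t}$ for all $t$. For $\theta=\theta^*$, Lemma \ref{l:key} bounds the right-hand side of \eqref{range} by a constant times $n$. Sum over $n\le ct$ and apply \eqref{coupling}.

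(i) Uniqueness is part of Lemma \ref{l:r}. Let $G=\delta_a$ and $\theta=g(a)-\lambda$. Then
\[
1\le\Psi_\theta(a,\dots,a)=u_n(a)/r(a)^n=e^{o(n)}.
\]
The argument for (iii) therefore gives $\bar d(t)\le e^{-g(a)t+o(t)}$.

For the converse, note that $(1-R_t)^+$ is the measure of the set of $x$ such that $x+X_s$ stays in $(0,1)$ for $s\le t$. On $\{N_t=n\}$ change variables from $(x,T_1,\dots,T_n,t)$ to $x$, $x_i=x+X_{T_i-}$ and $y=x+X_t$. This preserves volume. The path stays in $(0,1)$ whenever $1-a<x<1$, $(x_i)\in Q(a,\dots,a)$ and $0<y<a$, and then $|t-na|<1$. Hence
\[
\int_0^\infty e^{g(a)t}\,\EE(1-R_t)^+dt\ \ge\ a^2e^{-|\theta|}\sum_{n\ge1}\frac{u_n(a)}{r(a)^n}=\infty .
\]
By \eqref{coupling}, $\gamma_1(\lambda,\delta_a)\le g(a)$.

(ii) Write $\Psi=\Psi_{\theta^*}$ and $\beta_n=\EE\Psi(S_1,\dots,S_n)$, so that $\beta_{n+k}\le\beta_n\beta_k$. The support of $G$ contains a point $a\ne a_\lambda$. The inequality in \eqref{tangent} is strict at $a$, and $\Psi$ is continuous. So there are an integer $k$ and a neighborhood $J$ of $a$ such that $\Psi\le1/(2C_0^2)$ on $J^k$.

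If $k$ consecutive terms of $S_1,\dots,S_n$ lie in $J$, then $\Psi(S_1,\dots,S_n)\le1/2$ by \eqref{sub} and Lemma \ref{l:key}. The probability of this event tends to $1$, and $\Psi\le C_0$ always. Hence $\beta_n<1$ for some $n$, and consequently $\beta_n=O(\kappa^n)$ for some $\kappa<1$. Now Lemma \ref{l:range} gives
\[
e^{\gamma^*t}\,\bar d(t)=O\Bigl(\sum_{n>t-1}n\kappa^n\Bigr),
\]
so that $\gamma_1(\lambda,G)\ge\gamma^*+|\log\kappa|$.
\end{proof}

{\bf Remark.} Independence of the arrivals cannot be dropped from (iii). Take $S_n=T_n-T_{n-1}$, with $T_0=0$. Then $R_t\le1/2$ if each of the first $\lceil4t\rceil$ intervals of length $1/4$ contains an arrival. By \eqref{coupling}, $\bar d(t)\ge\frac12(1-e^{-\lambda/4})^{\lceil4t\rceil}$. For large $\lambda$ this decay is much slower than $e^{-\gamma^*t}$, as Example 2 shows.

\subsection{Some special cases}
\mbox{}

{\bf Example 1.} Let $\lambda\le2/e$, and let $\theta\ge2$ solve $\theta e^{1-\theta}=\lambda$. Then
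\[
a_\lambda=1-1/\theta,\qquad\gamma^*=\lambda+\theta .
\]
Indeed, $r(a)\le1-a$ on $(0,1)$, with equality for $a\ge1/2$, and $\lambda e^{\theta a}(1-a)$ attains its maximum $1$ at $1-1/\theta\ge1/2$.

\medskip
{\bf Example 2.} As $\lambda\to\infty$,
\begin{equation}\label{large}
\lambda a_\lambda=1+O(\lambda^{-1}),\qquad\gamma^*=\frac{\pi^2}{2\lambda}+O(\lambda^{-2}),
\end{equation}
whereas the bound of \cite{KSW} is of order $e^{-\lambda}$. To prove this, put $Z(\phi)=\phi\, e^{-\phi\cot\phi}/\sin\phi$. For $0<\omega\le\pi$ the function $F(x)=e^{\omega x\cot\omega a}\sin\omega x$ satisfies $aF'(x)=Z(\omega a)F(x+a)$. Thus, for $0<x<1-a$,
\[
\int_0^{\min(x+a,1-a)}F(y+a)\,dy=\frac a{Z(\omega a)}\,F\bigl(\min(x+a,1-a)\bigr).
\]
For $\omega=\pi/(1+a)$ the function $F$ is positive and increasing on $(0,1]$, so the last factor is at most $F(x+a)$. For $\omega=\pi$ it is positive on $(0,1)$ and decreasing on $[1-a,1]$, so the last factor is at least $F(x+a)$. Iteration bounds $u_n(a)$ from both sides and yields
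\[
Z\Bigl(\frac{\pi a}{1+a}\Bigr)\le a\,z(a)\le Z(\pi a).
\]
The Taylor series of $1+\log Z(\phi)=\phi^2/2+O(\phi^4)$ has nonnegative coefficients. Therefore
\[
g(1/\lambda)\le\frac{\pi^2}{2\lambda}+O(\lambda^{-3}),\qquad
g(a)\ge\frac{\lambda a-1-\log\lambda a}{a}+\frac{\pi^2a}{2(1+a)^2}.
\]
At $a=a_\lambda$ the first term of the lower bound forces $\lambda a_\lambda=1+O(\lambda^{-1})$. The second term then gives \eqref{large}.

\section{Results for Model 2}
\subsection{The slowest distribution with bounded support}
Throughout this section $b\ge1$, and
\[
p=1-e^{-\lambda},\qquad m=\frac{e^{-\lambda}}\lambda,\qquad\sigma^2=\frac{e^{-\lambda}(2-e^{-\lambda})}{\lambda^2},\qquad\eta=\frac{1+1/\lambda}b .
\]
Note that $m/\lambda\le\sigma^2\le2m/\lambda$. The positive constants $c,C$ may change from line to line. They and the constants in $O(\cdot)$ are absolute: they do not depend on $\lambda$, $b$ or $G$.

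\begin{theorem}\label{t:2}
There is an absolute constant $K$ such that the following holds for all $\lambda>0$ and $b\ge K(1+1/\lambda)$. Every distribution $G\neq\delta_b$ on $(0,b]$ satisfies
\[
\gamma_2(\lambda,G)>\gamma_2(\lambda,\delta_b)=\frac{2\pi^2\sigma^2}{b^3}\bigl(1+O(\eta)\bigr).
\]
Moreover, $\gamma_2(\lambda,\delta_b)=-\re q_b$, where $q_b$ is the unique solution of
\begin{equation}\label{qb}
bq+\log\frac{\lambda+q}{\lambda+pq}=2\pi i,\qquad|bq-2\pi i|\le1,
\end{equation}
with the principal branch of the logarithm.
\end{theorem}

{\bf Remarks.} 1. For $G=\delta_b$ and $b>1$, the time between two downcrossings of level $1$ is distributed as $b+(T_1-1)^+$, with mean $b+m$ and variance $\sigma^2$. The phase of this cycle needs about $b^2/\sigma^2$ cycles to spread out, which explains the size of the rate.

2. Section 3.3 of the arXiv version of \cite{KSW} states that $\gamma_2(\lambda,G)\ge|\log p|/(b+1)$. Since $|\log p|\ge e^{-\lambda}$, the true rate for $\delta_b$ is only $O((\lambda b)^{-2})$ times this value. So the stated bound fails for every $\lambda$ once $\eta$ is small. We have not compared the journal version.

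\subsection{The characteristic equation}
Write $\hat G(q)=\EE e^{-qS}$ and $\bar G(s)=\PP(S>s)$. Let $w$ solve $w=1+\lambda\bar G*w$ on $[0,\infty)$, and set $w=0$ on $(-\infty,0)$ and $W=w(1)$. The function $w$ is nondecreasing; on $[0,1]$ it is a multiple of the invariant distribution function \cite{KSW}.

For $q\in\mathbb C$ let $k$ be the continuous function that vanishes on $(-\infty,0]$ and solves the Volterra-type equation
\begin{equation}\label{k}
k'(y)=\lambda\bigl(1+k(y)-\EE[e^{-qS}k(y-S)]\bigr),\qquad0<y\le1 .
\end{equation}
Put $H(q)=k'(1)+qk(1)$. The characteristic equation is
\begin{equation}\label{char}
\bigl(\hat G(q)-1\bigr)H(q)=q,\qquad q\ne0.
\end{equation}
If $S\ge1$ almost surely, then $k(y)=e^{\lambda y}-1$ and $H(q)=e^\lambda(\lambda+pq)$. In that case \eqref{char} reads
\begin{equation}\label{char0}
\hat G(q)=\frac{\lambda+q}{\lambda+pq}.
\end{equation}

\begin{lemma}\label{l:spec}
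Write $\gamma=\gamma_2(\lambda,G)$.
\begin{enumerate}
\item[(a)] Every solution of \eqref{char} satisfies $\gamma\le-\re q$.
\item[(b)] If $pe^{\gamma b}\le(1+p)/2$, then \eqref{char} has a solution with $\re q=-\gamma$ and
\begin{equation}\label{apriori}
|1+q/\lambda|\le1+2(e^{\gamma b}-1)W .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_t$ be the transition semigroup on the bounded measurable complex functions on $[0,b+1]$. Suppose that $P_t\varphi=e^{qt}\varphi$ for all $t$. Then $\varphi(x)-\varphi((x-t)^+)$ is bounded by a constant times $t$, so $\varphi$ is Lipschitz. Differentiation at $t=0$ gives
\begin{equation}\label{gen}
q\varphi(x)=-\varphi'(x)\mathbf 1_{\{x>0\}}+\lambda\mathbf 1_{\{x<1\}}\EE[\varphi(x+S)-\varphi(x)],\qquad x\ne1.
\end{equation}
Conversely, by Dynkin's formula, a Lipschitz solution of \eqref{gen} satisfies $P_t\varphi=e^{qt}\varphi$.

Substitute $\varphi(x)=e^{-qx}h(1-x)$. Then \eqref{gen} says that $h$ is constant on $[-b,0]$, that $h'(y)=\lambda(h(y)-\EE[e^{-qS}h(y-S)])$ on $(0,1]$, and that $h'(1)+qh(1)=0$. The first two conditions make $h$ a multiple of $1+(1-\hat G(q))k$, and the third becomes \eqref{char}. So the solutions of \eqref{char} are exactly the $q\ne0$ that have an eigenfunction $\varphi\ne0$. Such a function has $\pi(\varphi)=0$, whence $|e^{qt}|\le2d(t)$. This proves (a).

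For (b), let $\tau$ be the hitting time of $0$ and $\nu$ the number of admissions before $\tau$. From any state the system empties before the next admission with probability at least $e^{-\lambda}$. Hence
\begin{equation}\label{geom}
\PP_x(\nu\ge n)\le p^n,\qquad\tau\le b+1+b\nu,\qquad\EE_xe^{\gamma b\nu}\le\frac{1-p}{1-pe^{\gamma b}}\le2 .
\end{equation}
Now write
\[
P_nf(x)=\EE_x[P_{n-\tau}f(0);\tau\le n]+\EE_x[f(V_n);\tau>n].
\]
The function $s\mapsto P_sf(0)$ is Lipschitz with constant $2\lambda\|f\|_\infty$, so the first operator is compact by the Arzel\`a--Ascoli theorem. The second has norm at most $p^{(n-b-1)/b}$. With $\Pi f=\pi(f)$, the operator $P_1-\Pi$ therefore has essential spectral radius at most $p^{1/b}$. Its spectrum outside this radius consists of isolated eigenvalues of finite multiplicity \cite[Section IV.1]{EN}.

Since $\|(P_1-\Pi)^n\|=2d(n)$, the spectral radius is $e^{-\gamma}>p^{1/b}$. So there is an eigenvalue of modulus $e^{-\gamma}$. The commuting operators $P_t$ preserve its finite-dimensional eigenspace and have a common eigenvector $\varphi$ in it. The corresponding eigenvalue is a nonzero, measurable and multiplicative function of $t$. It thus equals $e^{qt}$, with $\re q=-\gamma<0$, and $q$ solves \eqref{char}.

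By \eqref{geom} we may stop the martingale $e^{-qt}\varphi(V_t)$ at $\tau$. This gives $\varphi(x)=\varphi(0)\EE_xe^{-q\tau}$. Equation \eqref{gen} at $x=0$ now shows that $1+q/\lambda=\EE e^{-qB}$, where $B$ is a busy period. Let $S'_1,\dots,S'_L$ be the service times admitted in that period, so that $B$ is their sum. Then
\[
e^{\gamma B}-1=\sum_{n\le L}(e^{\gamma S'_n}-1)\,e^{\gamma(S'_{n+1}+\dots+S'_L)}.
\]
The strong Markov property and \eqref{geom} give $\EE e^{\gamma B}\le1+2(e^{\gamma b}-1)\EE L$.

It remains to check that $\EE L=W$. The function $U(x)=\EE_x\nu$ vanishes at $0$, is constant for $x\ge1$, and satisfies $U'(x)=\lambda(1+\EE[U(x+S)-U(x)])$ on $(0,1)$. Hence $U'(1-y)=\lambda w(y)$, and $\EE L=1+\EE U(S)=U'(0+)/\lambda=W$.
\end{proof}

The next lemma describes how service times shorter than $1$ affect $H$. The sign of $Y$ is essential.

\begin{lemma}\label{l:H}
Let $\varepsilon=\PP(S<1)$. Then $e^{\lambda(1-\varepsilon)}\le W\le e^\lambda$. There are numbers $M\ge1$ and $Y$, depending on $\lambda$ and $G$, such that $M^2W\le30e^\lambda$, $0\le Y\le2\lambda MW$, and
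\begin{equation}\label{H}
H(q)=\lambda W+q(W-1)+qY\bigl(1+O(M|q|)\bigr)\qquad\text{for }M|q|\le1/4 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $W$ follow from $1-\varepsilon\le\bar G\le1$ on $[0,1)$.

Let $\Phi\ge0$ be the largest zero of the convex function $\psi(\theta)=\theta-\lambda+\lambda\hat G(\theta)$, and put $\mu=\lambda-\Phi=\lambda\hat G(\Phi)>0$. Since $\psi'(\Phi)\ge0$, we have $\lambda\EE[Se^{-\Phi S}]\le1$. The Laplace transform of $w$ is $1/\psi$. It follows that $\tilde w(y)=e^{-\Phi y}w(y)$ solves $\tilde w=1+\kappa*\tilde w$, where $\kappa(s)=\lambda\EE[e^{-\Phi S};S>s]$.

Thus $\tilde w$ is the renewal function of a possibly defective density bounded by $\mu$. The steps of this renewal process are stochastically at least as large as uniform variables on $(0,1/\mu)$. Wald's identity for the uniform steps gives
\[
\tilde w(1)\le M:=2\mu+2 .
\]
Consequently $M^2W\le(2\mu+2)^3e^{\lambda-\mu}\le30e^\lambda$.

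Put $f(y)=\lambda\EE[S\,w(y-S)]$. On $[0,1]$ we have $f(y)\le Me^{\Phi y}$. Since $\tilde w$ is nondecreasing, this implies
\begin{equation}\label{fw}
f*w\le Mw\quad\text{on }[0,1].
\end{equation}
Equation \eqref{k} can be written as $k'=\lambda+\lambda\bar G*k'+\lambda\EE[(1-e^{-qS})k(\cdot-S)]$. Solving this renewal equation gives
\[
k'=\lambda w+f_q*k',\qquad f_q(y)=\lambda\EE[(1-e^{-qS})w(y-S)].
\]
On $[0,1]$ only values $S\le1$ contribute, so $|f_q-qf|\le|q|^2f$ there. Iterating and using \eqref{fw}, we obtain
\[
k'=\lambda w+\lambda q\,(f*w)\bigl(1+O(M|q|)\bigr)\quad\text{on }[0,1].
\]
Insert this in $H(q)=k'(1)+q\int_0^1k'$. As $f*w$ is nondecreasing, \eqref{H} follows with
\[
Y=\Bigl(\lambda\int_0^1w(y)\,dy-(W-1)\Bigr)+\lambda(f*w)(1).
\]
The first term lies in $[0,\lambda W]$ and the second in $[0,\lambda MW]$.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}
We take $\eta$ smaller than a suitable absolute constant. We use repeatedly that $1/b$, $1/(\lambda b)$ and $m/b$ are at most $\eta$.

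\medskip
\emph{Step 1: constant service.} Let $\ell(q)=\log\frac{\lambda+q}{\lambda+pq}$. Then $\ell(0)=0$, and for $|q|\le C/b$
\begin{equation}\label{ell}
\ell'(q)=\frac{m}{(1+q/\lambda)(1+pq/\lambda)}=m-\sigma^2q\bigl(1+O(\eta)\bigr)=m\bigl(1+O(\eta)\bigr).
\end{equation}
So $q\mapsto(2\pi i-\ell(q))/b$ is a contraction of the disc in \eqref{qb}. Its fixed point $q_b=-\gamma_b+i\omega_b$ equals $(2\pi i/b)(1+O(\eta))$ and satisfies
\begin{equation}\label{parts}
\re\ell(q_b)=b\gamma_b,\qquad b\omega_b+\im\ell(q_b)=2\pi .
\end{equation}
Integration of \eqref{ell} turns the first equation into $(b+m)\gamma_b=2\pi^2\sigma^2b^{-2}(1+O(\eta))$. Hence $\gamma_b=2\pi^2\sigma^2b^{-3}(1+O(\eta))$. By \eqref{char0} and Lemma \ref{l:spec}(a), $\gamma_2(\lambda,\delta_b)\le\gamma_b$.

From now on let $G$ be any distribution on $(0,b]$ with $\gamma:=\gamma_2(\lambda,G)\le\gamma_b$. It suffices to prove that $G=\delta_b$ and $\gamma=\gamma_b$.

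\medskip
\emph{Step 2: locating a root.} We have $\gamma b=O(e^{-\lambda}(\lambda b)^{-2})$, so Lemma \ref{l:spec}(b) applies. It provides a root $q=-\gamma+i\omega$, and by conjugation we may take $\omega\ge0$. Squaring \eqref{apriori} and using $1\le W\le e^\lambda$, we find
\[
|q|^2\le2\lambda\gamma+Ce^{-\lambda}Wb^{-2}\le Ce^{-\lambda}Wb^{-2}.
\]
By Lemma \ref{l:H}, $M|q|\le C/b$ and $H(q)=\lambda W(1+O(\eta))$. Now \eqref{char} shows that
\[
\EE\int_0^Se^{\gamma s}\cos\omega s\,ds=-\re\frac1{H(q)}<0,
\]
which forces $\omega b>\pi/2$. Thus $q$ and $q_b$ both lie in the rectangle
\[
\mathcal R=\{-\gamma'+i\omega':\ 0\le\gamma'\le\gamma_b,\ \ \pi/2\le b\omega'\le C\}.
\]
In particular $\gamma=O(\eta m\omega^2)$ and $q=i\omega(1+O(\eta))$. By \eqref{ell}, on $\mathcal R$ we have
\[
\re\ell\ge\frac{c\sigma^2}{b^2},\qquad\frac{\partial\re\ell}{\partial\gamma'}<0,\qquad0<\frac{\partial\re\ell}{\partial\omega'}\le\frac{C\sigma^2}b .
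\]
Put $\xi=\gamma_b-\gamma$ and $\zeta=(\omega_b-\omega)^+$. Then \eqref{parts} gives
\begin{equation}\label{low}
\re\ell(q)\ge b\gamma_b-C\sigma^2\zeta/b .
\end{equation}

\medskip
\emph{Step 3: the effect of short service times.} Write
\[
\hat G(q)=1+q/H(q)=e^{A+i\alpha},
\]
using the principal logarithm. Then $\alpha=\omega(\lambda W)^{-1}(1+O(\eta))$, so $m\omega/2\le\alpha\le C\eta$.

Put $p_1=1-1/W$ and $H_1=\lambda W+q(W-1)$, so that $1+q/H_1=(\lambda+q)/(\lambda+p_1q)$. On the segment from $H_1$ to $H(q)$, the derivative of $h\mapsto\log(1+q/h)$ is $-q(\lambda W)^{-2}(1+O(\eta))$. By \eqref{H},
\[
A+i\alpha=\ell(q)+\int_{p_1}^p\frac{q\,dx}{\lambda+xq}+D\bigl(1+O(\eta)\bigr),\qquad D:=\frac{Y\omega^2}{(\lambda W)^2}\ge0 .
\]
Lemma \ref{l:H} gives $0\le p-p_1\le e^{-\lambda(1-\varepsilon)}-e^{-\lambda}\le\lambda\varepsilon$. The integrand has modulus at most $2|q|/\lambda$. Its real part is $(x|q|^2-\lambda\gamma)/|\lambda+xq|^2\ge-2\gamma/\lambda$. Therefore
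\begin{equation}\label{comp}
A\ge\re\ell(q)+\frac D2-\frac{C\varepsilon\sigma^2}{b^3},\qquad
\alpha\le\im\ell(q)+D+\frac{C\varepsilon}b .
\end{equation}
In particular $A\ge c\sigma^2/b^2>0$.

\medskip
\emph{Step 4: the convex hull of the spiral.} The point $\hat G(q)$ is an average of the points $e^{-qs}$, $0<s\le b$. This yields two upper bounds for $A$. First,
\[
e^A\le\EE e^{\gamma S}\le e^{\gamma b}\bigl(1-\varepsilon(1-e^{-\gamma(b-1)})\bigr).
\]
Hence $\gamma b\ge A\ge c\sigma^2/b^2$, and then
\begin{equation}\label{up1}
A\le\gamma b-c\varepsilon\sigma^2/b^2 .
\end{equation}
Second, let $\Delta=2\pi-\omega b-\alpha$. We claim that
\begin{equation}\label{up2}
A\le\gamma b-cm\Delta^+/b .
\end{equation}
Only the case $\Delta>0$ needs proof. Consider
\[
F(s)=\frac{\re(e^{-i\alpha/2}e^{-qs})}{\cos(\alpha/2)}=\frac{e^{\gamma s}\cos(\omega s+\alpha/2)}{\cos(\alpha/2)},\qquad0\le s\le b.
\]
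We have $F(0)=1$ and $\EE F(S)=e^A>1$. The angle $\omega s+\alpha/2$ runs from $\alpha/2$ to $2\pi-\Delta-\alpha/2$. While it is below $\pi/2$,
\[
(\log F)'\le\gamma-\omega\alpha/2\le\gamma-m\omega^2/4<0 .
\]
While it lies in $[\pi/2,3\pi/2]$ we have $F\le0$, and afterwards $F$ increases. Since $F$ exceeds $1$ somewhere, we conclude that $\Delta<\pi/2$ and that $F$ is largest at $b$. Thus
\[
e^A\le F(b)=e^{\gamma b}\bigl(\cos\Delta-\tan(\alpha/2)\sin\Delta\bigr)\le e^{\gamma b}(1-\alpha\Delta/\pi).
\]
As $\alpha\ge cm/b$, this proves \eqref{up2}.

\medskip
\emph{Step 5: conclusion.} Average \eqref{up1} and \eqref{up2}, and compare with \eqref{low} and \eqref{comp}. The term $C\varepsilon\sigma^2/b^3$ is absorbed because $b$ is large, and we obtain
\begin{equation}\label{final}
b\xi+D+\frac{\varepsilon\sigma^2}{b^2}+\frac{m\Delta^+}b\le\frac{C\sigma^2\zeta}b .
\end{equation}
All terms on the left are nonnegative. Suppose that $\zeta>0$. By \eqref{parts}, \eqref{comp} and $|\ell'|\le2m$,
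\[
b\zeta=\Delta+\alpha-\im\ell(q_b)\le\Delta^++D+C\varepsilon/b+2m(\xi+\zeta).
\]
On the other hand, \eqref{final} gives
\[
\Delta^+\le C\zeta/\lambda,\qquad D\le C\zeta/(\lambda^2b),\qquad\varepsilon/b\le C\zeta,\qquad\xi\le C\zeta .
\]
Hence $b\zeta\le C\eta\,b\zeta$, which is impossible for small $\eta$.

So $\zeta=0$, and \eqref{final} yields $\gamma=\gamma_b$ and $\varepsilon=0$. Now \eqref{comp} and \eqref{low} give $A\ge\gamma b$, so that $\EE e^{\gamma S}\ge e^{\gamma b}$. Since $\gamma>0$ and $S\le b$, it follows that $S=b$ almost surely. \qed

\end{document}
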